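\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{exm}{Example}[section]

\title{Shortage Games on Supply Chain Networks: A Proof by One Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of Sanabria's theorem on the shortage game in a supply chain network. We prove all six parts under the original assumptions: the network is open and truthful requirements are positive. Once an outside node is added, an equilibrium is a circulation in which each node orders at capacity or delivers in full. Two equilibria define a cut, and every arc across it carries the same flow in both. This gives the invariance of served demand and own production, and uniqueness when all nodes have their own markets, without constructing extremal equilibria. If all nodes have markets and positive capacities and none supplies itself, the same cut gives a short proof that shortage equilibria and Nash equilibria coincide. It also shows that, under the theorem's assumptions and without self-supply, every shortage equilibrium is a Nash equilibrium even if some nodes have no market.
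\end{abstract}

\setlength{\parskip}{0.4em}
\section{Introduction}
A firm that expects to receive only part of its order has a reason to order more. In a network the larger order lowers the fill rates of the firm's suppliers, and their other customers then have the same reason.

\citet{sanabria} models this as a shortage game and identifies its analysis as the main new contribution of that paper. The central statement is Theorem~9 there.\footnote{Numbers refer to the version dated November 24, 2026. Theorem~9 is titled ``Shortage game on a network'' and Proposition~10 ``Nash equilibrium on a network''.} For an open network with positive truthful requirements, it says that inflation cannot reduce total served demand, that all equilibria serve each market at the same rate, and that there is only one equilibrium if all nodes have markets. It also gives a bottleneck test and an algorithm. A companion result, Proposition~10, relates these equilibria to Nash equilibria.

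The difficulty in both results is to compare two states of the network. A shipment is the product of an order and a fill rate. When a shortage deepens, orders rise and fill rates fall, so the change in a shipment has no evident sign. The original proofs get around this in three different ways: through extremal equilibria for invariance, through a ratio argument for uniqueness, and through explicit formulas on each rationing regime for the Nash property.

We use one observation for all three. Consider the set of nodes at which the shortage has deepened. On an arc that crosses the boundary of this set, the order and the fill rate move in the \emph{same} direction. Shipments into the set can only rise and shipments out of it can only fall, so conservation of flow forces all of them to stay unchanged. The arcs of ambiguous sign never enter the calculation.

\subsection{Contributions of the Paper}
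\begin{itemize}
\item \textbf{A simpler proof of the network theorem.} Theorem~\ref{thm:main} is Sanabria's Theorem~9, with the same hypotheses and conclusions. Invariance and uniqueness are read off a single cut (Lemma~\ref{lem:cut}). All supporting facts, including existence, are proved here. The tools are finite sums, elementary limits, and the fact that $P^n\to0$ when $\rho(P)<1$.
\item \textbf{The Nash property from the same lemma.} Proposition~\ref{pro:nash} is Sanabria's Proposition~10, which assumes positive markets, positive capacities and no self-supply. Its hard step, that receipts are monotone in a node's own order, takes two short paragraphs.
\item \textbf{Nodes without a market.} Under the hypotheses of Theorem~\ref{thm:main} and without self-supply, every shortage equilibrium is a Nash equilibrium (Proposition~\ref{pro:transit}). When some nodes have no market, \citet{sanabria} checks this only in an example and in a numerical experiment. The converse is then false (Example~\ref{exm:chain}).
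\end{itemize}

\subsection{Literature Review}
Three lines of work bear on this paper: rationing games, network clearing, and comparison principles for nonlinear networks.

Order inflation under rationing is discussed by \citet{lee} and analyzed for one supplier by \citet{cachon}. The network game and the statements of Theorem~\ref{thm:main} and Proposition~\ref{pro:nash} are due to \citet{sanabria}, whose proofs are the only earlier ones we know. Table~\ref{tab:compare} lists the steps we replace. Other steps were already short, and we keep their substance: the summation behind parts (a) and (b), the bounds in (e), and the update map and its monotone iteration in (f). That iteration already yields existence, so we omit the original appeal to \citet{tarski}.

The pattern of constructing a least and a greatest solution and comparing them by conservation appears in the clearing model of \citet{eisenberg}. \citet{massai} prove invariance and uniqueness results for a wider class of saturated linear networks. In those models the shares in which a node divides its payments are fixed. In the shortage game they depend on the orders.

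Comparison principles for networks with monotone arc flows are classical \citep{birkhoff,rheinboldt}, and we claim no novelty for the method. \citet{berry} invert demand systems by using an outside good and summing over the goods whose coordinates have risen. \citet{vuffray} compare two flows by summing conservation laws over a set of nodes. Lemma~\ref{lem:cut} is an argument of this kind, for flows with the product form familiar from matrix scaling \citep{idel}. Our contribution is to recognize this structure in the shortage game, both at equilibrium and after a unilateral deviation. No result of these papers is used in the proofs.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:cut} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Model}\label{sec:model}
We follow the notation of \citet{sanabria}. There are $N$ nodes. Node $j$ has an own-market requirement $\alpha_j\ge0$ and a capacity $C_j\ge0$. It places a share $p_{ij}$ of its order with node $i$ and produces the remaining share $1-\varsigma_j$ itself, where $\varsigma_j:=\sum_{i=1}^N p_{ij}$. Write $P=[p_{ij}]_{i,j=1}^N$. Inequalities between vectors, including strict ones, hold in every coordinate.

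\begin{asm}[Open network]\label{asm:open}
$P$ is nonnegative, its column sums are at most one, and its spectral radius $\rho(P)$ is less than one.
\end{asm}

A \emph{state} is a pair $(x,\psi)\in[0,C]\times[0,1]^N$ of orders and fill rates. The requirement of node $j$, the average fill rate of its sources, and its receipts are
\begin{equation}\label{eq:defs}
\lambda_j(x):=\alpha_j+\sum_{k=1}^N p_{jk}x_k,\qquad
\Psi_j(\psi):=1-\varsigma_j+\sum_{i=1}^N p_{ij}\psi_i,\qquad
R_j:=x_j\Psi_j(\psi).
\end{equation}
Note that $0\le\Psi_j\le1$.

\begin{defn}[Shortage equilibrium]
A state is a \emph{shortage equilibrium} if each node $j$ satisfies
\begin{itemize}
\item[(SE1)] $\psi_j\lambda_j(x)=\min\{\lambda_j(x),R_j\}$;
\item[(SE2)] $R_j\le\lambda_j(x)$, and $R_j=\lambda_j(x)$ if $x_j<C_j$.
\end{itemize}
\end{defn}

The benchmark is truthful ordering. The \emph{clearing vector} $q\in[0,C]$, the truthful requirements $\lambda$ (written without an argument), and the truthful fill rates $\psi^T\in[0,1]^N$ are defined by
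\begin{equation}\label{eq:truthful}
q_j=\min\{C_j,\lambda_j(q)\},\qquad \lambda:=\lambda(q),\qquad \psi^T_j\lambda_j=q_j\Psi_j(\psi^T).
\end{equation}
The last system is equation (21) of \citet{sanabria} for the long-run deliveries $\psi^T_j\lambda_j$. Let $U:=\{j:\lambda_j>C_j\}$.

\begin{asm}[Positive requirements]\label{asm:pos}
$\lambda>0$. This is automatic if $\alpha>0$.
\end{asm}

\begin{lem}[Truthful ordering is well defined]\label{lem:open}
Under Assumption~\ref{asm:open}:
\begin{enumerate}
\item[(a)] If $d\ge0$ satisfies $d\le Pd$ or $d\le P^\intercal d$, then $d=0$.
\item[(b)] The vector $q$ exists and is unique. Under Assumption~\ref{asm:pos}, so is $\psi^T$.
\end{enumerate}
\end{lem}

On the box $\mathcal L:=[q,C]\times[0,1]^N$ we have $\lambda(x)\ge\lambda>0$. There the update map $\Theta$ replaces each pair $(x_j,\psi_j)$ by
\begin{equation}\label{eq:theta}
\Theta_j(x,\psi):=\Big(\min\big\{C_j,\ \lambda_j(x)/\Psi_j(\psi)\big\},\ \min\big\{1,\ C_j\Psi_j(\psi)/\lambda_j(x)\big\}\Big),
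\end{equation}
with the convention $a/0=\infty$ for $a>0$. We order states by $(x,\psi)\preceq(x',\psi')$ if $x\le x'$ and $\psi\ge\psi'$.

\section{Order Inflation, Circulations, and Cuts}\label{sec:cut}

\subsection{Flows across a cut}
Add an outside node $0$ that supplies all own production and absorbs all market deliveries:
\[
p_{0j}:=1-\varsigma_j,\qquad p_{j0}:=\alpha_j,\qquad p_{00}:=0,\qquad x_0=\psi_0:=1.
\]
The symbol $P$ still denotes the $N\times N$ matrix. A state sends the flow
\[
f_{ij}:=\psi_i\,p_{ij}\,x_j\qquad(0\le i,j\le N)
\]
along the arc $(i,j)$. By \eqref{eq:defs}, a node $j\ge1$ has inflow $R_j$ and outflow $\psi_j\lambda_j(x)$. Call $e_j:=R_j-\psi_j\lambda_j(x)$ its \emph{surplus}. When surpluses are summed over $S\subseteq\{1,\dots,N\}$, the arcs inside $S$ cancel:
\begin{equation}\label{eq:cut}
\sum_{j\in S}e_j=\sum_{i\notin S,\ j\in S}f_{ij}\ -\sum_{i\in S,\ j\notin S}f_{ij}.
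\end{equation}
Here and below, the nodes outside $S$ include node $0$.

\begin{lem}[Equilibria as circulations]\label{lem:circ}
Under Assumptions~\ref{asm:open}--\ref{asm:pos}, every shortage equilibrium has $x\ge q$. The shortage equilibria are exactly the states in which each node $j\ge1$ satisfies
\begin{equation}\label{eq:circ}
e_j=0\qquad\text{and}\qquad \big(x_j=C_j\ \text{ or }\ \psi_j=1\big).
\end{equation}
They are also exactly the fixed points of $\Theta$ in $\mathcal L$.
\end{lem}

In the next lemma and throughout, primes mark the quantities of a second state.

\begin{lem}[Cut lemma]\label{lem:cut}
For two states $(x,\psi)$ and $(x',\psi')$, let
\[
S:=\{j: x'_j>x_j\ \text{ or }\ \psi'_j<\psi_j\}.
\]
Suppose that $x'_j\ge x_j$, $\psi'_j\le\psi_j$ and $e'_j\le e_j$ for all $j\in S$. Then $f'_{ij}=f_{ij}$ on every arc that enters or leaves $S$.
\end{lem}

\subsection{The shortage game}
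\begin{thm}[Sanabria's network theorem]\label{thm:main}
Under Assumptions~\ref{asm:open}--\ref{asm:pos}, with $\alpha\ge0$ and $C\ge0$, shortage equilibria exist and have the following properties.
\begin{enumerate}
\item[(a)] \emph{Conservation.} Each equilibrium satisfies $\sum_j\alpha_j\psi_j=\sum_j(1-\varsigma_j)x_j$.
\item[(b)] \emph{Aggregate deliveries.} Each equilibrium satisfies $\sum_j\alpha_j\psi_j\ge\sum_j\alpha_j\psi^T_j$. The inequality is strict exactly when some node has both $\varsigma_j<1$ and $x_j>q_j$.
\item[(c)] \emph{Invariance.} Any two equilibria agree on $\psi_j$ if $\alpha_j>0$ and on $x_j$ if $\varsigma_j<1$. Hence they agree on the total in (a).
\item[(d)] \emph{Uniqueness.} For $\alpha>0$ there is exactly one equilibrium.
\item[(e)] \emph{Strategic bottlenecks.} Put $\chi_k:=\min\{1,C_k/\lambda_k\}$, so that $\Psi_j(\chi)=1-\sum_{k\in U}p_{kj}(1-C_k/\lambda_k)$, and put
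\[
\hat x_j:=\min\{C_j,\lambda_j/\Psi_j(\chi)\},\qquad \hat\lambda:=\alpha+P\hat x.
\]
If $\hat\lambda_i>C_i$, all equilibria have $\psi_i<1$ and $x_i=C_i$. For $i\notin U$, the inequality $\hat\lambda_i>C_i$ requires nodes $j$ and $k$ with $p_{ij}>0$, $C_j>\lambda_j$, $p_{kj}>0$ and $k\in U$. If $\alpha_i+\sum_jp_{ij}C_j\le(1-\varsigma_i)C_i$, all equilibria have $\psi_i=1$.
\item[(f)] \emph{Computation.} In the order $\preceq$, the iterates $\Theta^n(q,\one)$ increase to a least equilibrium and the iterates $\Theta^n(C,0)$ decrease to a greatest one. For each $n$ the two iterates bracket all equilibria. An iteration takes two matrix--vector products and $O(N+m)$ operations, where $P$ has $m$ nonzero entries. For $\alpha>0$ the two limits coincide, and the width of the bracket bounds the error.
\end{enumerate}
The sums in this statement run over $1,\dots,N$ unless indicated otherwise.
\end{thm}

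The core is (c)--(d). By \eqref{eq:circ}, any two equilibria are comparable at each single node, so the cut lemma applies to them. The arcs between $S$ and node $0$ give (c), and the arcs entering $S$ give (d).

\subsection{Nash equilibrium}
Now let each node choose $x_j\in[0,C_j]$ knowing that all fill rates adjust according to (SE1). Its payoff is $u_j(R_j,\lambda_j(x))$, where $u_j(\cdot,\ell)$ is strictly increasing on $[0,\ell]$ and strictly decreasing on $[\ell,\infty)$. The Newsvendor profit used by \citet{sanabria} has this form. We assume $p_{jj}=0$, so that $\lambda_j(x)$ does not depend on $x_j$.

\begin{pro}[Sanabria's Nash characterization]\label{pro:nash}
Suppose that Assumption~\ref{asm:open} holds, $\alpha>0$, $C>0$, and $P$ has zero diagonal.
\begin{enumerate}
\item[(a)] \emph{Fill rates.} Each $x\in[0,C]$ determines a unique solution $\psi(x)$ of (SE1), and $x\mapsto\psi(x)$ is continuous.
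\item[(b)] \emph{Monotone receipts.} With the other orders fixed, $x_j\mapsto R_j=x_j\Psi_j(\psi(x))$ is continuous, and it is strictly increasing or identically zero.
\item[(c)] \emph{Nash equilibrium.} The Nash equilibria are the profiles $x$ for which $(x,\psi(x))$ is a shortage equilibrium. Hence there is exactly one.
\end{enumerate}
\end{pro}

One implication in (c) needs neither $\alpha>0$ nor $C>0$.

\begin{pro}[Nodes without a market]\label{pro:transit}
Suppose that Assumptions~\ref{asm:open}--\ref{asm:pos} hold, $\alpha\ge0$, $C\ge0$, and $P$ has zero diagonal. Let $(x',\psi')$ be a shortage equilibrium. Then $\psi'$ is the only solution of (SE1) at $x'$, and $x'$ is a Nash equilibrium, whichever solution of (SE1) is selected at other profiles.
\end{pro}

\begin{exm}[{\bf A two-node chain}]\label{exm:chain}
This is a one-customer version of an example of \citet{sanabria}. Let $p_{12}=1$ be the only nonzero entry of $P$, and let $\alpha=(0,1)$ and $C=(1,2)$. Then $q=\lambda=(1,1)$, and the shortage equilibria are $x=(1,t)$, $\psi=(1/t,1)$ for $1\le t\le2$. For $t<t'$ the cut is $S=\{1,2\}$, and the arcs $(0,1)$ and $(2,0)$ carry one unit in both states.

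The profile $x=(0,0)$ is also a Nash equilibrium: node 1 receives its requirement of zero, and node 2 receives nothing whatever it orders. It violates $x\ge q$, so the converse of Proposition~\ref{pro:transit} fails.
\end{exm}

\section{Conclusion}\label{sec:conclusion}
The comparisons needed for the network theorem and the Nash characterization all follow from flow balance across one cut. Table~\ref{tab:compare} sets the two routes side by side. Like the original, our proof gives no convergence rate for the iteration in Theorem~\ref{thm:main}(f).

\begin{table}[ht]
\centering\small
\caption{The steps that change.}\label{tab:compare}
\begin{tabular}{L{3.1cm}L{7.4cm}L{4.2cm}}
\toprule
Step & \citet{sanabria} & This paper\\
\midrule
$q$, $\psi^T$ and $x\ge q$ & Contraction in a weighted norm; long-run equation of the drawdown model & Monotone limits; $0\le d\le Pd$ forces $d=0$\\[3pt]
Invariance & Construct the extremal equilibria and compare them by conservation & Cut lemma\\[3pt]
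Uniqueness & A further minimal-ratio argument, with cases for $C_j=0$ and $\Psi_j=0$ & The same cut\\[3pt]
Unique fill rates & Contraction in the $\ell_1$ norm & Cut lemma\\[3pt]
Monotone receipts & Split into regimes using rational functions; solve each regime; analyze an auxiliary fixed point; induct along chains & Cut lemma\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs for Section~\ref{sec:model}}
All existence claims use \emph{monotone iteration}. Let a continuous, order-preserving map send a compact box into itself. Its iterates from the least corner increase and its iterates from the greatest corner decrease. Both sequences converge, and by continuity their limits are fixed points. By induction, the two sequences bracket every fixed point.

\subsection{Proof of Lemma~\ref{lem:open}}
\begin{proof}
(a) If $0\le d\le Pd$, then $d\le P^nd\to0$. The same holds for $P^\intercal$.

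(b) The maps $x\mapsto(\min\{C_j,\lambda_j(x)\})_j$ on $[0,C]$ and $\psi\mapsto(q_j\Psi_j(\psi)/\lambda_j)_j$ on $[0,1]^N$ are continuous nondecreasing self-maps, the second because $q\le\lambda$. So each has a fixed point. The coordinatewise distance $d$ between two fixed points satisfies $d\le Pd$ for the first map and $d\le P^\intercal d$ for the second. Apply (a).
\end{proof}

\section{Proofs for Section~\ref{sec:cut}}

\subsection{Proof of Lemma~\ref{lem:circ}}
\begin{proof}
Let $(x,\psi)$ be an equilibrium and $d:=(q-x)^+$. If $d_j>0$, then $x_j<C_j$, so $x_j\ge R_j=\lambda_j(x)$ and $d_j\le\lambda_j(q)-\lambda_j(x)\le(Pd)_j$. Thus $d\le Pd$, and Lemma~\ref{lem:open}(a) gives $x\ge q$. In particular $\lambda(x)>0$.

(SE1) and (SE2) give $\psi_j\lambda_j(x)=R_j$, and this equals $\lambda_j(x)$ if $x_j<C_j$. Hence \eqref{eq:circ} holds. Conversely, \eqref{eq:circ} gives $R_j=\psi_j\lambda_j(x)\le\lambda_j(x)$, with equality if $x_j<C_j$. This yields both (SE1) and (SE2).

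Finally, for $a>0$ and $b\ge0$, the line $a\psi_j=bx_j$ meets the union of the top and right sides of $[0,C_j]\times[0,1]$ only at $(\min\{C_j,a/b\},\min\{1,C_jb/a\})$. With $a=\lambda_j(x)$ and $b=\Psi_j(\psi)$, this shows that on $\mathcal L$ condition \eqref{eq:circ} is equivalent to $(x_j,\psi_j)=\Theta_j(x,\psi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
On $S$ we have $x'\ge x$ and $\psi'\le\psi$. Outside $S$ the reverse inequalities hold, by the definition of $S$. Since $f_{ij}=\psi_ip_{ij}x_j$, it follows that $f'_{ij}\ge f_{ij}$ on entering arcs and $f'_{ij}\le f_{ij}$ on leaving arcs. By \eqref{eq:cut},
\[
\sum_{i\notin S,\ j\in S}(f'_{ij}-f_{ij})+\sum_{i\in S,\ j\notin S}(f_{ij}-f'_{ij})=\sum_{j\in S}(e'_j-e_j)\le0 .
\]
Every term on the left is nonnegative, so every term is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
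Existence is shown in (f).

(a) This is \eqref{eq:cut} with $e=0$ and $S=\{1,\dots,N\}$.

(b) By \eqref{eq:truthful}, the state $(q,\psi^T)$ has zero surplus, so it also satisfies the identity in (a). Subtracting,
$\sum_j\alpha_j(\psi_j-\psi^T_j)=\sum_j(1-\varsigma_j)(x_j-q_j)$.
Both claims follow from $x\ge q$.

(c) Take two equilibria, so that $e=e'=0$. By \eqref{eq:circ}, $x'_j>x_j$ implies $\psi_j=1\ge\psi'_j$, and $\psi'_j<\psi_j$ implies $x'_j=C_j\ge x_j$. So Lemma~\ref{lem:cut} applies. For $j\in S$, the arcs $(j,0)$ and $(0,j)$ give
\[
\alpha_j\psi'_j=\alpha_j\psi_j,\qquad(1-\varsigma_j)x'_j=(1-\varsigma_j)x_j .
\]
Exchanging the two equilibria gives the same equalities at the remaining nodes where they differ.

(d) If $\alpha>0$, then $\psi'=\psi$ by (c), so $S=\{j:x'_j>x_j\}$. On an arc entering $S$, Lemma~\ref{lem:cut} gives $\psi_ip_{ij}(x'_j-x_j)=0$, so $f_{ij}=0$. No flow enters $S$, and by \eqref{eq:cut} none leaves. But a node $j\in S$ has $x_j<C_j$, hence $\psi_j=1$ and $f_{j0}=\alpha_j>0$. So $S$ is empty, and by symmetry $x'=x$.

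(e) In an equilibrium, $\psi_k\lambda_k(x)=R_k\le C_k$ for every $k$. Since $\lambda(x)\ge\lambda$, this gives $\psi\le\chi$. The first coordinate of \eqref{eq:theta} then gives $x\ge\hat x$, so $\psi_i\hat\lambda_i\le\psi_i\lambda_i(x)\le C_i$. If $\hat\lambda_i>C_i$, then $\psi_i<1$, and $x_i=C_i$ by \eqref{eq:circ}.

If also $i\notin U$, then $\hat\lambda_i>\lambda_i$, so $\hat x_j>q_j=\min\{C_j,\lambda_j\}$ for some $j$ with $p_{ij}>0$. This needs $C_j>\lambda_j$ and $\Psi_j(\chi)<1$, and the latter means $p_{kj}>0$ for some $k\in U$. Under the last hypothesis of (e), $C_i\Psi_i(\psi)\ge(1-\varsigma_i)C_i\ge\lambda_i(C)\ge\lambda_i(x)$, so $\psi_i=1$ by \eqref{eq:theta}.

(f) By \eqref{eq:theta}, $\Theta$ preserves $\preceq$, and it is continuous on $\mathcal L$ because $\lambda(x)\ge\lambda>0$. It maps $\mathcal L$ into itself, because the updated order of node $j$ is at least $\min\{C_j,\lambda_j\}=q_j$. The least and greatest corners of $\mathcal L$ are $(q,\one)$ and $(C,0)$, and the fixed points are the equilibria by Lemma~\ref{lem:circ}. Monotone iteration gives existence, convergence and the bracket. An iteration computes $Px$ and $P^\intercal\psi$ and does $O(N)$ further operations. The claim for $\alpha>0$ follows from (d).
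\end{proof}

\subsection{Proof of Proposition~\ref{pro:nash}}
Two facts hold for every $\alpha\ge0$. First, (SE1) has a solution at every $x$, by monotone iteration of $\psi_k\mapsto\min\{1,x_k\Psi_k(\psi)/\lambda_k(x)\}$, read as $1$ when $\lambda_k(x)=0$. Second, (SE1) says that $e_k=(R_k-\lambda_k(x))^+$. So for two states that satisfy (SE1) and have $\lambda(x')>0$,
\begin{equation}\label{eq:surplus}
\psi'_k<\psi_k\quad\Longrightarrow\quad R'_k<\lambda_k(x')\quad\Longrightarrow\quad e'_k=0\le e_k .
\end{equation}

\begin{proof}
Here $\lambda(x)\ge\alpha>0$ for all $x$.

(a) Let $\psi$ and $\psi'$ solve (SE1) at the same $x$. By \eqref{eq:surplus}, Lemma~\ref{lem:cut} applies, with $S=\{k:\psi'_k<\psi_k\}$. It gives $\alpha_k\psi'_k=\alpha_k\psi_k$ on $S$, so $S$ is empty. By symmetry $\psi'=\psi$. The map $x\mapsto\psi(x)$ has a closed graph and takes values in a compact set, so it is continuous.

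(b) Continuity follows from (a). Suppose that $R_j$ is not strictly increasing. Then there are profiles $x$ and $x'$ that differ only at $j$, with $x'_j>x_j$ and $R'_j\le R_j$. Put $\psi=\psi(x)$ and $\psi'=\psi(x')$. Node $j$ has the same requirement in both states, so (SE1) gives $\psi'_j\le\psi_j$ and $e'_j\le e_j$. Together with \eqref{eq:surplus}, this verifies the hypotheses of Lemma~\ref{lem:cut}, with $S=\{j\}\cup\{k:\psi'_k<\psi_k\}$. The arcs into node $0$ give $\psi'=\psi$ on $S$, so $\psi'\ge\psi$ everywhere. Therefore
\[
x_j\Psi_j(\psi)=R_j\ge R'_j\ge x'_j\Psi_j(\psi),
\]
which forces $\Psi_j(\psi)=0$.

Every supplier $i$ of $j$ thus has $\psi_i=0$, and $R_i=0$ by (SE1). Now vary $x_j$ while keeping $\psi$ fixed. No receipts change. The only requirements that change belong to suppliers of $j$, where (SE1) still reads $0=0$. By (a), $\psi$ is the vector of fill rates for every $x_j$, and $R_j$ is identically zero.

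(c) If $R_j>0$ at $x$, then by (b) the receipts of $j$ increase continuously and strictly from zero as its order runs over $[0,C_j]$. By the shape of $u_j$, the order $x_j$ is then a best response exactly when (SE2) holds at $j$. So it suffices to show that
\[
Z:=\{k:R_k=0\}=\{k:\psi_k=0\}
\]
is empty at an equilibrium of either kind.

Suppose that $k\in Z$ has $\Psi_k>0$. Then $x_k=0<C_k$, so (SE2) fails. Also, by (a), a small positive order gives receipts in $(0,\lambda_k(x))$, so $x_k$ is not a best response. At an equilibrium of either kind, every $k\in Z$ therefore has $\Psi_k=0$. This means that $\varsigma_k=1$ and that all suppliers of $k$ lie in $Z$. The indicator vector $d$ of $Z$ then satisfies $d\le P^\intercal d$, so $Z$ is empty by Lemma~\ref{lem:open}(a). Theorem~\ref{thm:main}(d) now shows that there is exactly one Nash equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:transit}}
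\begin{proof}
\emph{Claim.} Let $(x',\psi')$ be any state with $e'=0$ and $x'\ge q$. Let $(x,\psi)$ satisfy (SE1), with $x\le x'$ and with $\psi_k>\psi'_k$ wherever $x_k<x'_k$. Then $\psi\le\psi'$.

Indeed, $e'=0\le e$, so Lemma~\ref{lem:cut} applies, with $S=\{k:\psi'_k<\psi_k\}$ and $x=x'$ outside $S$. On an arc $(i,k)$ leaving $S$ it gives $(\psi_i-\psi'_i)p_{ik}x'_k=0$. Thus each $i\in S$ has $\alpha_i=0$, and $p_{ik}q_k=0$ for all $k\ge1$ outside $S$. Let $d$ equal $q$ on $S$ and zero elsewhere. Then $d_i\le\lambda_i=(Pd)_i$ for $i\in S$, so $d=0$ by Lemma~\ref{lem:open}(a). Hence $\lambda_i=0$ on $S$, and $S$ is empty by Assumption~\ref{asm:pos}.

\emph{Fill rates.} Let $(x',\psi')$ be a shortage equilibrium and let $\psi$ solve (SE1) at $x'$. The claim gives $\psi\le\psi'$. Then $R\le R'\le\lambda(x')$, so $(x',\psi)$ also has zero surplus. The claim with the states exchanged gives $\psi'\le\psi$.

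\emph{Deviations.} If $\psi'_j=1$, node $j$ receives its requirement and cannot do better. Otherwise $x'_j=C_j$ and $R'_j<\lambda_j(x')$. A profitable deviation would give a state $(x,\psi)$ that satisfies (SE1), has $x_j<x'_j$ and the other orders unchanged, and has $R_j>R'_j$. The requirement of $j$ is unchanged, so $\psi_j>\psi'_j$. This contradicts the claim.
\end{proof}

\end{document}
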